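# Mean Stability of Diffusion Least-Mean Squares With Random Convex Combiners: A Direct Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short proof of the theorem of Takahashi, Yamada, and Sayed that the diffusion least-mean squares (LMS) algorithm converges in the mean under random, time-varying convex combiners. The hypotheses are positive definite regressor covariances, the usual LMS stepsize condition at each node, noise uncorrelated with the regressors, and two independence conditions on the regressors, weights, and estimates. The proof consists of one identity and one inequality at a single node. It needs no network state-space model, block maximum norm, or auxiliary lemma, and it gives the best rate that is valid for all such combiners. Examples show i) that neither independence condition can be dropped, and ii) that the independence assumption of the original theorem must be understood jointly rather than pairwise.

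*Index Terms*—Adaptive networks, convex combination, diffusion, distributed estimation, LMS algorithm, mean stability.

## I. INTRODUCTION

Diffusion adaptation lets the nodes of a network estimate a common parameter by alternating between averaging with neighbors and learning from local data [1]–[3]. The averaging weights may change with time, either by design or because links fail. A basic question is whether such changes can destabilize filters that are stable in isolation.

Takahashi, Yamada, and Sayed answered this question for the mean behavior [1, Theorem 4.4]. Under independence assumptions, if every node satisfies the usual LMS stepsize condition, then arbitrary random, time-varying convex combinations leave all estimates asymptotically unbiased. Their proof stacks the errors into a network vector, equips it with the block maximum norm (cf. [4]), proves a unitary invariance lemma, and evaluates two induced matrix norms.

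This technique has become the standard one. It is developed in [3, Appendix D] and is used, for example, in [5]–[7]. A related route bounds the spectral radius of the mean transition matrix [8, Theorem 1], [9, Sec. II-B]. That route addresses weights whose mean is constant, since spectral radii do not control products of different matrices.

In this paper, we prove the theorem without forming any network matrix. If the mean errors of all nodes lie in a ball centered at the origin, then combination keeps them in that ball and adaptation shrinks it. The proof is complete in Section III-B and applies under assumptions weaker than those used in [1].

The ingredients have clear precedents. The contraction we obtain is the one that the block maximum norm expresses in [1]. Bounding all nodes by one constant and propagating the bound through a convex combination was done for the *mean-square* error by Zhao and Sayed [10, Appendix D] and by Ying and Sayed [11, Appendix C]. Their bounds have a noise floor, so they do not yield convergence in the mean. We apply the same device to the mean error itself. The resulting proof is simpler than every proof of the theorem known to us, but the gain is one of economy and not a new stability mechanism. The mean-square formulas of [1, Sec. V] are separate results and are not treated here.

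Section II recalls the algorithm. Section III proves the theorem and compares the proof with the earlier one. Section IV examines the hypotheses through examples, and Section V concludes.

### A. Notation

Random quantities are set in boldface. The symbol $(\cdot)^*$ stands for conjugate transposition, $\mathrm E$ for expectation, and $\|\cdot\|$ for the Euclidean norm. Regressors are rows, and the other vectors are columns. We write $\lambda_{\max}(R)$ for the largest eigenvalue of a Hermitian matrix $R$.

## II. CTA DIFFUSION LMS ALGORITHM

At time $i\ge0$, node $k\in\{1,\dots,N\}$ observes a regressor $\boldsymbol u_{k,i}\in\mathbb C^{1\times M}$ and the scalar

$$\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i),\tag{1}$$

where $w^o\in\mathbb C^M$ is unknown and $\boldsymbol v_k(i)$ is noise. The Combine-then-Adapt (CTA) diffusion LMS algorithm [2] is

$$\begin{cases}\boldsymbol\phi_{k,i-1}=\sum_{\ell}\boldsymbol c_{\ell k}(i)\,\boldsymbol\psi_{\ell,i-1}\\[2pt] \boldsymbol\psi_{k,i}=\boldsymbol\phi_{k,i-1}+\mu_k\boldsymbol u_{k,i}^*\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol\phi_{k,i-1}\big).\end{cases}\tag{2}$$

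The initial estimates $\boldsymbol\psi_{k,-1}$ are any integrable random vectors; in [1] they are zero. The weights may be random and time-varying. They are called *convex* if, for all $k$ and $i$,

$$\boldsymbol c_{\ell k}(i)\ge0\ \text{ for all }\ell,\qquad \sum_\ell\boldsymbol c_{\ell k}(i)=1.\tag{3}$$

The topology only forces some weights to be zero and plays no further role. We denote the error at node $k$ by $\tilde{\boldsymbol\psi}_{k,i}\triangleq w^o-\boldsymbol\psi_{k,i}$.

## III. MEAN TRANSIENT ANALYSIS

### A. Assumptions

*Assumption 3.1:* The following hold for every node $k$ and time $i\ge0$.

a) The matrix $R_{u,k}\triangleq\mathrm E[\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}]$ is finite, positive definite, and the same for all $i$. Moreover, $\mathrm E[\boldsymbol u_{k,i}^*\boldsymbol v_k(i)]=0$.

b) The regressor $\boldsymbol u_{k,i}$ is independent of $\boldsymbol\phi_{k,i-1}$.

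c) For each $\ell$, the weight $\boldsymbol c_{\ell k}(i)$ is independent of $\boldsymbol\psi_{\ell,i-1}$.

These conditions cover the setting of [1]. Its Assumption 4.2 takes the regressors and the noise to be i.i.d. in time, spatially independent, and independent of each other, with zero-mean noise. This gives a), except for positive definiteness, which is tacit in [1] and is necessary (see Section IV-A).

Assumption 4.3 of [1] makes the weight matrix $\boldsymbol C_i=[\boldsymbol c_{\ell k}(i)]$ independent of the current regressors and of the previous errors. The proof there factors the expectation of a product of these three objects, and thus treats them as mutually independent. Mutual independence implies c). It also implies b), because $\boldsymbol\phi_{k,i-1}$ is a function of the weights and the previous errors. Section IV-B shows that the theorem would be false under a merely pairwise reading.

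### B. Mean Convergence Analysis

Let the weights be convex, and let

$$0<\mu_k<2/\lambda_{\max}(R_{u,k})\quad\text{for all }k.\tag{4}$$

The Hermitian matrices $B_k\triangleq I_M-\mu_kR_{u,k}$ then have all their eigenvalues in $(-1,1)$. If $\rho<1$ is the largest modulus among these eigenvalues, then $\|B_kx\|\le\rho\|x\|$ for all $k$ and $x$.

Since the weights sum to one, (1) and (2) give

$$\tilde{\boldsymbol\psi}_{k,i}=(I_M-\mu_k\boldsymbol u_{k,i}^*\boldsymbol u_{k,i})\sum_\ell\boldsymbol c_{\ell k}(i)\tilde{\boldsymbol\psi}_{\ell,i-1}-\mu_k\boldsymbol u_{k,i}^*\boldsymbol v_k(i).$$

The sum equals $w^o-\boldsymbol\phi_{k,i-1}$, so by b) it is independent of the matrix in front of it. As the weights are bounded, all errors are integrable by induction. Taking expectations under Assumption 3.1, we get

$$\mathrm E\tilde{\boldsymbol\psi}_{k,i}=B_k\sum_\ell\mathrm E[\boldsymbol c_{\ell k}(i)]\,\mathrm E\tilde{\boldsymbol\psi}_{\ell,i-1}.\tag{5}$$

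Hence, if $\|\mathrm E\tilde{\boldsymbol\psi}_{\ell,i-1}\|\le r$ for every $\ell$, then (3) yields, for every $k$,

$$\|\mathrm E\tilde{\boldsymbol\psi}_{k,i}\|\le\rho\sum_\ell\mathrm E[\boldsymbol c_{\ell k}(i)]\,r=\rho r.\tag{6}$$

Induction on $i$ completes the proof of the following result.

**Theorem 3.2 (Convergence):** *Suppose that Assumption 3.1 holds, the weights are convex, and the stepsizes satisfy (4). Then, for all $k$ and $i\ge0$,*

$$\|w^o-\mathrm E\boldsymbol\psi_{k,i}\|\le\rho^{\,i+1}\max_\ell\|w^o-\mathrm E\boldsymbol\psi_{\ell,-1}\|\tag{7}$$

*with $\rho<1$. In particular, $\mathrm E\boldsymbol\psi_{k,i}\to w^o$ at every node.*

*Remark 3.3:* The same bound holds for the Adapt-then-Combine order, in which node $k$ first adapts $\boldsymbol\psi_{k,i-1}$ into $\boldsymbol\phi_{k,i}$ and then forms $\boldsymbol\psi_{k,i}=\sum_\ell\boldsymbol c_{\ell k}(i)\boldsymbol\phi_{\ell,i}$. In place of b) and c), assume that $\boldsymbol u_{k,i}$ is independent of $\boldsymbol\psi_{k,i-1}$ and that $\boldsymbol c_{\ell k}(i)$ is independent of $\boldsymbol\phi_{\ell,i}$. Then (5) becomes $\mathrm E\tilde{\boldsymbol\psi}_{k,i}=\sum_\ell\mathrm E[\boldsymbol c_{\ell k}(i)]B_\ell\mathrm E\tilde{\boldsymbol\psi}_{\ell,i-1}$, and (6) is unchanged.

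### C. Comparison With the Block Maximum Norm Approach

Table I lists what becomes of each step of the earlier proof. None has been moved into a cited result. Apart from elementary properties of expectation, Section III-B uses only the triangle inequality and the fact that the spectral norm of a Hermitian matrix is its largest eigenvalue modulus.

TABLE I: STEPS OF THE TWO PROOFS

| Step in [1, Sec. IV] | Counterpart in Section III-B |
|---|---|
| Stacked data model and Kronecker lifting of the weights | Not needed |
| Block maximum norm and its induced matrix norm | Not needed |
| Block unitary invariance (Lemma 4.1) | Not needed |
| Mean recursion in dimension $MN$ | Identity (5) in dimension $M$ |
| Induced norm of the block diagonal adaptation matrix | Eigenvalues of $B_k$ |
| Induced norm of the lifted combination matrix, and submultiplicativity | Inequality (6) |
| Equivalence of norms | Not needed |

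Working at one node also shows which hypotheses of [1] are idle. Spatial independence, identically distributed data, and finite noise variance are never used.

### D. Combiners Correlated With the Estimates

An adaptive combiner that is computed from past estimates need not satisfy c). To see what replaces this condition, define the covariance

$$\delta_{k,i}\triangleq\sum_\ell\mathrm E\Big[\big(\boldsymbol c_{\ell k}(i)-\mathrm E\boldsymbol c_{\ell k}(i)\big)\tilde{\boldsymbol\psi}_{\ell,i-1}\Big].$$

Under a) and b) alone, the derivation of (5) is still valid, except that the term $B_k\delta_{k,i}$ must be added to its right-hand side. Put $r_i\triangleq\max_k\|\mathrm E\tilde{\boldsymbol\psi}_{k,i}\|$ and $\varepsilon_i\triangleq\max_k\|B_k\delta_{k,i}\|$. The estimate in (6) gives

$$r_i\le\rho r_{i-1}+\varepsilon_i,\qquad\varepsilon_i\le r_i+\rho r_{i-1}.$$

By the second inequality, $r_i\to0$ implies $\varepsilon_i\to0$. By the first, $r_i\le\rho^{i+1}r_{-1}+\sum_{j=0}^i\rho^{i-j}\varepsilon_j$, which tends to zero when $\varepsilon_i\to0$. We have thus shown the following.

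**Corollary 3.4 (Correlated Combiners):** *Suppose that parts a) and b) of Assumption 3.1 hold, the weights are convex, and the stepsizes satisfy (4). Then $\mathrm E\boldsymbol\psi_{k,i}\to w^o$ for all $k$ if and only if $B_k\delta_{k,i}\to0$ for all $k$.*

*Remark 3.5:* The CTA combiner of [1, (16) and (18)], started from convex weights, remains convex and uses data only up to time $i-1$. It therefore satisfies b) under the data model of [1], and Corollary 3.4 applies to it. We do not determine whether $B_k\delta_{k,i}\to0$ for that combiner.

## IV. EXAMPLES

The examples below show that the rate in (7) cannot be improved in general, and that the main hypotheses cannot be omitted. All initial estimates are zero. A *fair sign* takes the values $\pm1$ with equal probability.

### A. Stepsizes, Rate, and Convexity

Without cooperation, (5) reads $\mathrm E\tilde{\boldsymbol\psi}_{k,i}=B_k^{i+1}w^o$. Choose a node $k$ at which $B_k$ has an eigenvalue of modulus $\rho$, and let $w^o$ be a corresponding eigenvector. Then (7) holds with equality at that node.

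If instead some $R_{u,k}$ is singular or some $\mu_k$ violates (4), then $B_k$ has an eigenvalue of modulus at least one. Convergence fails when $w^o$ is a corresponding eigenvector.

To see the role of nonnegativity, take $N=2$, $M=1$, $w^o=1$, unit regressors, and no noise. Let $\mu_1=1/2$ and $\mu_2=1$. Node 2 does not cooperate, while node 1 uses $c_{11}=3$ and $c_{21}=-2$. For $i\ge0$, the errors are $\tilde\psi_{2,i}=0$ and $\tilde\psi_{1,i}=\frac12(\frac32)^i$, so node 1 diverges.

### B. Pairwise Independence

Take $N=2$, $M=1$, $w^o=1$, $\mu_1=\mu_2=1$, and no noise. Let all regressors be independent, with values $0,\sqrt2,-\sqrt2$ of probabilities $\frac12,\frac14,\frac14$. Then $R_{u,k}=1$, so a) and (4) hold. The variables $\boldsymbol s_{k,i}\triangleq1-\boldsymbol u_{k,i}^2$ are independent fair signs, and

$$\tilde{\boldsymbol\psi}_{k,i}=\boldsymbol s_{k,i}\sum_\ell\boldsymbol c_{\ell k}(i)\tilde{\boldsymbol\psi}_{\ell,i-1}.$$

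Node 1 always keeps its own estimate, so $\tilde{\boldsymbol\psi}_{1,i}=\boldsymbol s_{1,0}\cdots\boldsymbol s_{1,i}$. Node 2 keeps its own at time $0$. At time $i\ge1$, it takes the estimate of node 1 if

$$\boldsymbol t_i\triangleq\boldsymbol s_{2,i}\tilde{\boldsymbol\psi}_{1,i-1}$$

equals $1$, and keeps its own otherwise.

Given the current regressors, $\boldsymbol t_i$ is a fair sign because $\tilde{\boldsymbol\psi}_{1,i-1}$ is. Given the previous errors, it is a fair sign because $\boldsymbol s_{2,i}$ is. Thus $\boldsymbol C_i$, the current regressors, and the previous errors are pairwise independent. In particular, c) holds.

If $\boldsymbol t_i=1$, then $\tilde{\boldsymbol\psi}_{2,i}=1$. Otherwise, $\tilde{\boldsymbol\psi}_{2,i}=-\tilde{\boldsymbol\psi}_{1,i-1}\tilde{\boldsymbol\psi}_{2,i-1}$. This product is independent of $\boldsymbol t_i$. It has mean zero because its factor $\boldsymbol s_{1,i-1}$ is independent of both $\tilde{\boldsymbol\psi}_{1,i-2}$ and $\tilde{\boldsymbol\psi}_{2,i-1}$ jointly. Therefore,

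$$\mathrm E\tilde{\boldsymbol\psi}_{2,i}=\tfrac12\quad\text{for all }i\ge1.$$

So b) cannot be dropped, and pairwise independence does not suffice in [1, Assumption 4.3].

### C. Weights That Depend on the Estimates

Take $N=2$, $M=1$, real $w^o$, unit regressors, and $\mu_1=\mu_2=1/2$. Let the noise samples be independent fair signs. Both nodes put weight one on the smaller of the two estimates, with ties resolved in favor of node 1. Conditions a), b), (3), and (4) hold.

With $\boldsymbol x_i\triangleq\max_k\tilde{\boldsymbol\psi}_{k,i}$, the recursion is

$$\tilde{\boldsymbol\psi}_{k,i}=\tfrac12\big(\boldsymbol x_{i-1}-\boldsymbol v_k(i)\big).$$

Since $\mathrm E\min_k\boldsymbol v_k(i)=-\frac12$, we have $\mathrm E\boldsymbol x_i=\frac12\mathrm E\boldsymbol x_{i-1}+\frac14$. Hence $\mathrm E\boldsymbol x_i\to\frac12$ and $\mathrm E\tilde{\boldsymbol\psi}_{k,i}\to\frac14$. So c) cannot be dropped either, even for convex weights that depend only on the past.

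## V. CONCLUSION

Under Assumption 3.1 and the usual stepsize condition, mean stability of diffusion LMS with random convex combiners follows from the local identity (5) and the triangle inequality (6). No network-level matrix analysis is required, and the resulting rate is attained without cooperation. When the weights are correlated with the estimates but the other hypotheses hold, the same computation reduces asymptotic unbiasedness to the vanishing of an explicit covariance term.
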